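# The worst-case gap between the Lovász and Schrijver support measures is linear in the pattern size

Claude

*Autonomous unpublished manuscript*

**Abstract** Several support measures for subgraph patterns are computed from the graph that records which occurrences share a vertex. Wang, Ramon and Fannes added the Schrijver graph measure (SGM) to this family and observed that it is at least as close to the maximum independent set support as the Lovász ϑ value is. We determine, up to a constant factor, how much closer it can be. For patterns with $k$ vertices, the largest ratio ϑ/SGM is $\Theta(k)$. More strongly, for every $0<\varepsilon\le1$ and all sufficiently large $k$, some pattern and database have SGM at most $2+\varepsilon$ and $\vartheta=\Omega(\varepsilon^3k)$, whereas SGM $\le2$ forces $\vartheta\le2$. We also determine the gap for each tree pattern with pairwise distinct labels: it has the order of the number of leaves, whatever the size of the tree.

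**Keywords** Graph mining · Support measure · Overlap graph · Lovász theta function · Schrijver bound · Set packing

## 1 Introduction

Mining a single large network requires a way to count occurrences of a pattern that may overlap. The MIS support of Vanetik et al. (2002) counts the largest family of disjoint occurrences, but it is NP-hard to compute. Calders et al. (2011) proposed the Lovász ϑ value of the overlap graph as a tractable substitute. Wang et al. (2013) added two more: the measure $\mathbf s$, defined by a linear program, and the Schrijver graph measure, which adds nonnegativity constraints to the semidefinite program for ϑ. For a pattern with $k$ vertices,
$$\mathrm{MIS}\le\mathrm{SGM}\le\vartheta\le\mathbf s\le k\cdot\mathrm{MIS}.$$

Wang et al. (2013, Sect. 3.5) suggest SGM for tasks in which one wants to stay near an independent set, but they do not quantify the gain. The natural parameter for this question is the pattern size. It is what a mining algorithm controls, while the number of occurrences may be enormous.

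The chain above has a total slack of $k$. We show that, up to a constant, all of it can lie between the two semidefinite programs. Our contributions are the following.

- For $0<\varepsilon\le1$ and $k$ large in terms of $\varepsilon$, we construct patterns and databases with $\mathrm{MIS}=2$, $\mathrm{SGM}\le2+\varepsilon$ and $\vartheta\ge c\varepsilon^3k$, where $c>0$ is absolute (Theorem 1). The value 2 is an exact threshold (Theorem 4).
- For a tree pattern with distinct labels and $\ell$ leaves, we prove that all the measures above agree within a factor $2\ell-3$ (Theorem 2).
- We deduce that the worst ratio ϑ/SGM is $\Theta(\ell)$ for every such tree. It is $\Theta(k)$ for every connected pattern with distinct labels and minimum degree at least 3, and for some unlabeled patterns (Theorem 3).

Section 2 fixes notation and Sect. 3 discusses earlier work. Section 4 contains three basic lemmas. Section 5 gives the construction and Sect. 6 the matching upper bounds. Section 7 treats the threshold and a statistical consequence, and Sect. 8 concludes.

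## 2 Preliminaries

### 2.1 Patterns and overlap

Graphs are finite, simple and undirected, and may have vertex labels. A pattern is *distinctly labeled* if no two of its vertices have the same label.

**Definition 1** (*Overlap graph*) An *image* of a pattern $P$ in a database graph $D$ is a subgraph of $D$ that is isomorphic to $P$ by a label-preserving map. The *overlap graph* $G_P^D$ has the images as vertices. Two images are adjacent if they share a database vertex.

**Definition 2** (*Partition graph*) A graph is an *$\ell$-partition graph* if there are $\ell$ partitions of its vertex set such that two distinct vertices are adjacent exactly when they share a class in at least one partition.

The least such $\ell$ is the equivalence covering number (see Alon 1986). We may always increase $\ell$ by adding partitions into singletons.

### 2.2 Support measures

**Definition 3** (*Lovász and Schrijver measures*) A matrix $A$ indexed by $V(G)$ is *Lovász feasible* if it is positive semidefinite, has trace 1, and vanishes on the edges of $G$. It is *Schrijver feasible* if, in addition, its entries are nonnegative. The maxima of $\sum_{u,v}A_{uv}$ over these two classes are $\vartheta(G)$ and $\mathrm{SGM}(G)$.

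We apply both functions to $G_P^D$, and use four further measures:

- MIS is the independence number of $G_P^D$.
- MCP is the least number of cliques that partition $G_P^D$.
- MSC is the least number of database vertices that meet every image.
- $\mathbf s$ is the largest total of nonnegative weights on the images such that each database vertex receives weight at most 1.

The following inequalities are standard (Lovász 1979; Schrijver 1979; Wang et al. 2013):
$$\mathrm{MIS}\le\mathrm{SGM}\le\vartheta\le\mathrm{MCP}\le\mathrm{MSC}\le k\cdot\mathrm{MIS},\qquad \vartheta\le\mathbf s\le\mathrm{MSC}.\tag{1}$$

**Definition 4** (*Gap of a pattern*) We write $\mathrm{gap}(P)$ for the supremum of $\vartheta(G_P^D)/\mathrm{SGM}(G_P^D)$ over all databases that contain an image of $P$.

### 2.3 Characters

All our groups are finite vector spaces over $\mathbb F_2$, so their characters take the values $\pm1$. The trivial character is written $1$. For a real function $f$ we put $\hat f(\chi)=\mathbb E[f\chi]$, with the uniform distribution, so that $f=\sum_\chi\hat f(\chi)\chi$.

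## 3 Related work

### 3.1 Distance from the MIS support

Füredi (1981) proved $\mathbf s\le(k-1+1/k)\,\mathrm{MIS}$, with equality for projective planes. Chan and Lau (2012) proved $\vartheta\le\frac{k+1}2\,\mathrm{MIS}$. The overlap graph of a projective plane is complete, so it does not separate the two semidefinite programs.

### 3.2 Separations of the two programs

SGM is due to Schrijver (1979) and McEliece et al. (1978). It equals the vector chromatic number of the complement graph, while ϑ equals the strict vector chromatic number of Karger et al. (1998).

Graphs defined by Hamming distance separate the two by a power of the number $n$ of vertices. This follows from the bounds on ϑ of Samorodnitsky (1998) and Briët and Zuiddam (2017). See Balla (2024) for related extremal questions.

Every $n$-vertex graph is an overlap graph with $k\le n$, but this observation alone cannot give a ratio above $\sqrt k$. Indeed, write a Lovász feasible matrix as $A_{uv}=\sqrt{A_{uu}A_{vv}}\,R_{uv}$, with $R$ positive semidefinite and of unit diagonal. Then $(R_{uv}^2/n)$ is Schrijver feasible, and Cauchy–Schwarz gives $\vartheta^2\le n\cdot\mathrm{SGM}$.

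The best dependence on $k$ that we can extract from earlier work comes from Wilson's (1984) proof of the Erdős–Ko–Rado theorem (see also Linz 2024). Take the $a$-subsets of a set of size $a^2/\tau$, where $a\ge\tau(\tau+1)$, and join two if they share at least $\tau$ points. This is an overlap graph with $k=\binom a\tau+1$. Wilson's computation gives $\vartheta\ge e^{-\tau}(k-1)$, and the argument of the Johnson bound gives $\mathrm{SGM}\le a$. Optimizing yields a ratio $k\,e^{-O(\sqrt{\log k})}$, with a bound on SGM that grows with $k$. Theorem 1 removes the loss and brings SGM down to $2+\varepsilon$.

### 3.3 Techniques

Lemmas 2 and 3 below are standard certificates. Lemma 4 is a form of the small-error polynomial approximation of AND (Kahn et al. 1996; Buhrman et al. 1999), and is close to the Hamming graph bounds just mentioned. Covering conflicts by the lines of an affine plane is a classical device, used for set packing by Lee et al. (2025). The truncation in Lemma 6 resembles pseudo-calibration (Barak et al. 2019). The new step is to combine these tools so that a separation by an arbitrarily small power becomes a linear one.

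## 4 Realizations and certificates

**Definition 5** (*Branching pattern*) For $\ell\ge3$, a pattern is *$\ell$-branching* if one of the following holds.

- (a) It is connected and distinctly labeled, and has a spanning tree with at least $\ell$ leaves.
- (b) It is unlabeled and consists of a complete graph with one pendant vertex attached to each of $\ell$ of its vertices.

**Lemma 1** *If $P$ is $\ell$-branching, then every $\ell$-partition graph $G$ is isomorphic to $G_P^D$ for some database $D$.*

*Proof* Let $p_1,\dots,p_\ell$ be leaves of the spanning tree in case (a), and the pendant vertices in case (b). Call the rest of $P$ its core. Take a copy $P_u$ of $P$ for each $u\in V(G)$. Identify the copies of $p_i$ in $P_u$ and $P_v$ whenever $u$ and $v$ share a class of the $i$th partition, and merge parallel edges. The copies now overlap as $G$ prescribes, and no edge joins two different cores. It remains to exclude other images.

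In case (a), the core is connected, so by the labels an embedding maps it onto the core of a single $P_u$. Each $p_i$ has a neighbor in the core, and the copy of that neighbor is adjacent to exactly one vertex with the label of $p_i$. Hence the image is $P_u$.

In case (b), every triangle of $D$ lies in one core. So an embedding maps the core onto the core of some $P_u$. Exactly $\ell$ edges leave that core, and the image must use all of them. □

**Lemma 2** *Let $\delta>0$. If there are unit vectors $\xi_u$ with $\langle\xi_u,\xi_v\rangle\le-\delta$ for all distinct nonadjacent $u,v$, then $\mathrm{SGM}(G)\le1+1/\delta$.*

*Proof* For Schrijver feasible $A$ we have $0\le\sum_{u,v}A_{uv}\langle\xi_u,\xi_v\rangle\le1-\delta\big(\sum_{u,v}A_{uv}-1\big)$. □

**Lemma 3** *Let $G$ be a graph on a group $\Gamma$. Suppose that $F(0)=0$, that $F(u+v)=0$ for every edge $uv$, and that $\hat F\ge-\eta$ everywhere, where $\eta>0$. Then $\vartheta(G)\ge1+\hat F(1)/\eta$.*

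*Proof* Put $n=|\Gamma|$ and
$$M_{uv}=\mathbb 1[u=v]+\frac{F(u+v)}{\eta n}.\tag{2}$$
Each character $\chi$ is an eigenvector of $M$, with eigenvalue $1+\hat F(\chi)/\eta\ge0$. So $M/n$ is Lovász feasible, and its entries sum to $1+\hat F(1)/\eta$. □

## 5 The construction

### 5.1 Statement and intuition

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1$, let $\ell\ge\exp(C\varepsilon^{-2}\ln(2/\varepsilon))$, and let $P$ be $\ell$-branching. Then there is a database with at most $\ell^{C/\varepsilon^3}$ images of $P$ in which*
$$\mathrm{MIS}=2,\qquad\mathrm{SGM}\le2+\varepsilon,\qquad\vartheta\ge c\,\varepsilon^3\ell .$$

An image will have $m$ coordinates, where $m$ depends only on $\varepsilon$. In each coordinate, two images can avoid overlap in two ways. Their difference can be *free*, which permits independent sets of size proportional to $\ell$. It can also be *heavy*, which means that two binary words are nearly complementary.

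An error-correcting code ensures that non-overlapping images have a free difference in only a few coordinates. They are then nearly antipodal, so SGM is close to 2. The code destroys the large independent sets. However, a signed low-degree truncation of their certificate does not detect the code, and this keeps ϑ large.

Fix integers $g\ge9$ and $d\ge7g^2\ln g$, and put
$$Q=2^d,\qquad q=Q^3/2,\qquad T=6g^2,\qquad m=15gT=90g^3,\qquad\beta=\tfrac13Q^{-1/(2g^2)}.$$
We will use that
$$Q\ge g^{100},\qquad m\le g^6,\qquad(3\beta)^T=Q^{-3}.\tag{3}$$

### 5.2 A signed density on heavy words

Let $X=\mathbb F_2^d$. A word is *heavy* if its Hamming weight is at least $(1-1/g)d$, and *light* otherwise.

**Lemma 4** *There is a function $h_0:X\to\mathbb R$ that vanishes on light words and satisfies $\hat h_0(1)=1$ and $|\hat h_0(\chi)|\le\beta$ for all $\chi\ne1$.*

*Proof* Let $r=\lfloor d/g\rfloor$, and let $\Delta$ be the forward difference operator. The discrete Chebyshev polynomial $t_r(x)=r!\,\Delta^r\big[\binom xr\binom{x-d}r\big]$ has degree $r$ and satisfies (Szegő 1975, Sect. 2.8)
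$$\sum_{x=0}^{d-1}t_r(x)^2=\frac d{2r+1}\prod_{i=1}^r(d^2-i^2).$$
At $x=-1$ only one term of the $r$th difference is nonzero, and $|t_r(-1)|=\prod_{i=1}^r(d+i)$.

Put $p(j)=t_r(j-1)/t_r(-1)$. Then $p(0)=1$, and for $j=1,\dots,d$,
$$p(j)^2\le\frac d{2r+1}\prod_{i=1}^r\frac{d-i}{d+i}\le\frac d{2r+1}\,e^{-r(r+1)/d}\le\frac{2g}3\,e^{1/g}e^{-d/g^2}\le g\,e^{-d/g^2}.$$
Our choice of $d$ gives $(e/2)^{d/(2g^2)}\ge g\ge3\sqrt g$, and therefore $|p(j)|\le\beta$.

Let $\bar x$ be the complement of the word $x$, and define
$$h_0(x)=\sum_{u\in\{0,1\}^d}p(|u|)(-1)^{u\cdot\bar x}.$$
Its Fourier coefficients are $(-1)^{|u|}p(|u|)$, as required. If $x$ is light, then $\bar x$ has weight greater than $r$. Each monomial of $p(u_1+\dots+u_d)$ then omits some variable in the support of $\bar x$, and summing over that variable gives zero. So $h_0(x)=0$. □

### 5.3 One coordinate

Let $\Pi=\mathbb F_Q^2$, $Y=\mathbb F_2^{d-1}$ and $W=\Pi\times X\times Y$. Among the $Q+1$ lines through the origin of $\Pi$, choose $w=\lfloor\sqrt Q\rfloor$ and call them *free*. Their union $\Pi_0$ satisfies $|\Pi_0|/|\Pi|\le Q^{-1/2}$. The differences that will cause overlap are
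$$O=\{0\}\cup\{(a,x,y)\in W: a\notin\Pi_0,\ x\text{ light}\}.$$

**Lemma 5**

1. *$O$ is the union of fewer than $Q^3$ subgroups of $W$.*
2. *There are functions $h,\varphi:W\to\mathbb R$ that vanish on $O$, have mean 1, and satisfy $|\hat h(\chi)|,|\hat\varphi(\chi)|\le\beta$ for $\chi\ne1$. Moreover, $\hat\varphi\ge-1/(q-1)$, and $\hat h(\chi)=0$ whenever $\chi$ is nontrivial on $\Pi$.*

*Proof* (1) For each non-free line $L$ and each nonzero light word $x$, fix additive isomorphisms $\alpha_L:\mathbb F_Q\to L$ and $\iota_x:\mathbb F_Q\to\{0,x\}\times Y$. For $\lambda\in\mathbb F_Q$ let
$$H_{L,x,\lambda}=\{(\alpha_L(t),\iota_x(\lambda t)):t\in\mathbb F_Q\}.$$
These are fewer than $Q^3$ subgroups, and each lies in $O$.

Conversely, let $(a,x,y)\in O\setminus\{0\}$. Then $a=\alpha_L(t)$ for a non-free line $L$ and some $t\ne0$. Choose a nonzero light $x'$ with $x\in\{0,x'\}$. The element lies in $H_{L,x',\lambda}$ for $\lambda=\iota_{x'}^{-1}(x,y)/t$.

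(2) Put $h(a,x,y)=h_0(x)$. Its properties follow from Lemma 4.

For a free line $L$, the subgroup $K_L=L\times X\times Y$ has $q$ elements and meets $O$ only in 0. Choose a free line $L$ uniformly, and then a uniform nonzero element of $K_L$. Let $\varphi$ be the density of this element relative to the uniform distribution on $W$. Then
$$\hat\varphi(\chi)=\frac1w\sum_{L\text{ free}}\frac{q\,\mathbb 1[\chi\text{ is trivial on }K_L]-1}{q-1}.$$
Any two of the $K_L$ generate $W$, so a nontrivial character is trivial on at most one of them. Hence $-1/(q-1)\le\hat\varphi(\chi)\le1/w$ for $\chi\ne1$. By (3), both $1/(q-1)$ and $1/w$ are at most $\beta$. □

### 5.4 A truncated product

On $W^m$, expand $\varphi^{\otimes m}=(h+(\varphi-h))^{\otimes m}$ and keep the terms of degree at most $T$ in $\varphi-h$:
$$f(\omega_1,\dots,\omega_m)=\sum_{\substack{J\subseteq[m]\\|J|\le T}}\ \prod_{j\in J}(\varphi-h)(\omega_j)\prod_{j\notin J}h(\omega_j).$$
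Call a character $\chi=(\chi_1,\dots,\chi_m)$ of $W^m$ *short* if at most $T$ of the $\chi_j$ are nontrivial on $\Pi$.

**Lemma 6** *The function $f$ vanishes whenever some $\omega_j$ lies in $O$. Its Fourier transform is supported on short characters, and satisfies $\hat f(1)=1$ and $-1/(q-1)\le\hat f\le1$.*

*Proof* The first claim holds because $h$ and $\varphi$ vanish on $O$.

Let $U=\{j:\chi_j\ne1\}$. Since $\varphi-h$ has mean zero, only sets $J\subseteq U$ contribute to $\hat f(\chi)$:
$$\hat f(\chi)=\sum_{\substack{J\subseteq U\\|J|\le T}}\ \prod_{j\in J}(\hat\varphi-\hat h)(\chi_j)\prod_{j\in U\setminus J}\hat h(\chi_j).$$
If $\chi$ is not short, every term contains a factor $\hat h(\chi_j)=0$.

If $|U|\le T$, no term is missing, and the sum equals $\prod_{j\in U}\hat\varphi(\chi_j)$. This product lies in $[-1/(q-1),1]$, and equals 1 for $U=\emptyset$.

If $|U|>T$, then by (3),
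$$|\hat f(\chi)|\le\sum_{J\subseteq U}(2\beta)^{|J|}\beta^{|U\setminus J|}=(3\beta)^{|U|}\le Q^{-3}\le\frac1{q-1}.\qquad\square$$

### 5.5 A code with few free coordinates

Let $Z=\mathbb F_Q^{5T}$.

**Lemma 7** *There are linear maps $\pi_1,\dots,\pi_m:Z\to\Pi$ such that*

1. *any $2T$ of them together map $Z$ onto $\Pi^{2T}$;*
2. *for every $z\ne0$, fewer than $m/g$ of the points $\pi_j(z)$ lie in $\Pi_0$.*

*Proof* Choose the $\mathbb F_Q$-linear maps independently and uniformly. A given set of $2T$ maps consists of $4T$ random linear forms. These are dependent with probability at most $Q^{4T}Q^{-5T}$. So (1) fails with probability at most $(m^2/Q)^T$.

For fixed $z\ne0$, the points $\pi_j(z)$ are independent and uniform. Since $m/g=15T$, property (2) fails with probability at most
$$Q^{5T}\,m^{15T}\,Q^{-15T/2}=(m^{15}/Q^{5/2})^T.$$
By (3), both probabilities are below $1/2$. □

### 5.6 The overlap graph

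Let $\Gamma=Z\times(X\times Y)^m$, and define homomorphisms $\rho_j:\Gamma\to W$ by
$$\rho_j\big(z,(x_i,y_i)_{i\le m}\big)=(\pi_j(z),x_j,y_j).$$
Let $G$ be the graph on $\Gamma$ in which distinct $u,v$ are adjacent if they have the same $Z$-component, or if $\rho_j(u+v)\in O$ for some $j$.

**Lemma 8** *$G$ is an $mQ^3$-partition graph with $\mathrm{SGM}(G)\le2+4/(g-4)$ and $\vartheta(G)\ge Q^3/3$.*

*Proof* First we exhibit the partitions. Take the cosets of the subgroup $\{z=0\}$. Take also the cosets of $\rho_j^{-1}(H)$, for each $j$ and each subgroup $H$ of Lemma 5(1). These are at most $mQ^3$ partitions, and they define $G$.

Next we bound SGM. Assign to $u\in\Gamma$ the unit vector $\xi_u\in\mathbb R^{dm}$ obtained from $(x_1,\dots,x_m)$ by replacing each bit $b$ with $(-1)^b/\sqrt{dm}$. Let $u,v$ be distinct and nonadjacent, and write $u+v=(z,(x_j,y_j)_j)$.

Then $z\ne0$, so by Lemma 7(2) at least $(1-1/g)m$ indices have $\pi_j(z)\notin\Pi_0$. For each of them $x_j$ is heavy, because $\rho_j(u+v)\notin O$. Thus $\xi_u$ and $\xi_v$ differ in at least a fraction $(1-1/g)^2\ge1-2/g$ of their entries, and
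$$\langle\xi_u,\xi_v\rangle\le-(1-4/g).\tag{4}$$
Lemma 2 gives the stated bound.

Finally we bound ϑ. Let $\rho=(\rho_1,\dots,\rho_m)$ and
$$F_1=f\circ\rho=\sum_{\chi\text{ short}}\hat f(\chi)\,(\chi\circ\rho).\tag{5}$$
We claim that distinct short characters have distinct pullbacks. If $\chi\circ\rho=\chi'\circ\rho$, then $\chi$ and $\chi'$ agree on $(X\times Y)^m$. Their $\Pi$-parts differ in at most $2T$ coordinates, so Lemma 7(1) forces these parts to agree as well. Hence (5) is the Fourier expansion of $F_1$, and Lemma 6 gives $\hat F_1(1)=1$ and $\hat F_1\ge-1/(q-1)$.

We must still remove $F_0=F_1\cdot\mathbb 1[z=0]$. Fix a character of $\Gamma$. A term $\chi$ of (5) contributes $Q^{-5T}\hat f(\chi)$ to the corresponding coefficient of $F_0$ if the two characters agree on $(X\times Y)^m$, and contributes nothing otherwise. At most $(mQ^2)^T$ short characters have a given restriction to $(X\times Y)^m$. Therefore
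$$|\hat F_0|\le Q^{-5T}(mQ^2)^T\le Q^{-2T}.$$

The function $F=F_1-F_0$ vanishes at 0, and at $u+v$ for every edge $uv$. It satisfies
$$\hat F(1)\ge1-Q^{-2T},\qquad\hat F\ge-\frac2{Q^3-2}-Q^{-2T}\ge-\frac3{Q^3}.$$
Lemma 3 with $\eta=3/Q^3$ gives $\vartheta(G)\ge1+(1-Q^{-2T})Q^3/3\ge Q^3/3$. □

*Proof of Theorem 1* Take $g=\lceil4/\varepsilon\rceil+5$, so that $9\le g\le10/\varepsilon$. Let $d$ be the largest integer with $m\,8^d\le\ell$. If $C$ is large enough, then $d\ge7g^2\ln g$.

By Lemmas 8 and 1, $G$ is the overlap graph of $P$ in some database. It has $\mathrm{SGM}<2+\varepsilon\le3$, and the maximality of $d$ gives
$$\vartheta\ge\frac{Q^3}3\ge\frac\ell{24m}=\frac\ell{2160\,g^3}\ge c\,\varepsilon^3\ell .$$
As $\vartheta\ge Q^3/3>1$, the graph is not complete, so $\mathrm{MIS}=2$. The number of images is $|\Gamma|\le Q^{5T+2m}\le\ell^m$. □

## 6 Bounding theorems

By (1), $\mathrm{gap}(P)\le k$. Theorem 1 matches this when $P$ has a spanning tree with linearly many leaves. For a tree pattern with few leaves, it is the upper bound that can be improved.

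**Theorem 2** *If $P$ is a distinctly labeled tree with $\ell\ge2$ leaves, then $\mathrm{MSC}\le(2\ell-3)\,\mathrm{MIS}$ in every database.*

*Proof* We use the augmenting form of Menger's theorem, which follows from the augmenting path algorithm with unit vertex capacities (Ford and Fulkerson 1962). Let $B$ be a set of sources and $B'$ a disjoint set of sinks in a digraph. Suppose $t$ vertex-disjoint paths link $S\subseteq B$ onto $S'\subseteq B'$. Then one of the following holds:

- some $t$ vertices meet all paths from $B$ to $B'$;
- there are $u\in B\setminus S$ and $u'\in B'\setminus S'$ such that $t+1$ disjoint paths link $S\cup\{u\}$ onto $S'\cup\{u'\}$.

Call the vertices of $P$ of degree other than 2 *nodes*. They divide $P$ into at most $2\ell-3$ paths, which we call *threads*. Root $P$ at a node. For $i\in V(P)$, let $V_i$ be the set of database vertices with the label of $i$. Fix $t=\mathrm{MIS}$ disjoint images, and let $S_b\subseteq V_b$ be the $t$ vertices they use at the node $b$.

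Let $\theta$ be a thread from a node $b$ to a child node $b'$. Direct the database edges between consecutive classes $V_i$ along $\theta$ towards $V_{b'}$. In this digraph, the paths from $V_b$ to $V_{b'}$ are exactly the images of $\theta$, and $t$ disjoint ones link $S_b$ onto $S_{b'}$. Call a pair $(u,u')\in(V_b\setminus S_b)\times(V_{b'}\setminus S_{b'})$ *augmenting* if $t+1$ disjoint paths link $S_b\cup\{u\}$ onto $S_{b'}\cup\{u'\}$.

We define sets $U_b$ and $N_\theta$ from the bottom up.

- For a thread $\theta$ from $b$ to $b'$, the set $N_\theta$ consists of those $u\in V_b\setminus S_b$ that form no augmenting pair with an element of $U_{b'}$.
- The set $U_b$ is obtained from $V_b\setminus S_b$ by deleting $N_\theta$ for every thread $\theta$ from $b$ to a child.

In particular, $U_b=V_b\setminus S_b$ if $b$ has no child.

First we show that $U_{\rm root}$ is empty. Otherwise we can choose $u_b\in U_b$ from the top down so that every thread receives an augmenting pair. Each thread then links the $t+1$ chosen vertices at one end onto the $t+1$ chosen vertices at the other. Interiors of different threads are disjoint because their labels differ. As $P$ is a tree, following these paths from the root gives $t+1$ disjoint images, a contradiction.

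Next, for each thread $\theta$ from $b$ to $b'$, there is no augmenting pair in $N_\theta\times U_{b'}$. So some set $C_\theta$ of $t$ vertices meets all paths from $S_b\cup N_\theta$ to $S_{b'}\cup U_{b'}$.

Suppose an embedding $\psi$ of $P$ avoids every $C_\theta$. At a childless node $b$ we have $\psi(b)\in S_b\cup U_b$. If this holds at every child of a node $b$ that has children, then $\psi(b)\notin S_b\cup N_\theta$ for each thread $\theta$ from $b$ to a child, and so $\psi(b)\in U_b$. By induction $\psi(\mathrm{root})\in U_{\rm root}$, which is impossible.

Hence the union of the sets $C_\theta$ meets every image. It has at most $(2\ell-3)t$ vertices. □

**Theorem 3** *There is an absolute constant $c'>0$ such that:*

1. *every distinctly labeled tree $P$ with $\ell\ge2$ leaves has $c'\ell\le\mathrm{gap}(P)\le2\ell-3$;*
2. *every connected, distinctly labeled pattern $P$ with $k$ vertices and minimum degree at least 3 has $c'k\le\mathrm{gap}(P)\le k$;*
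3. *for every $k$, some connected unlabeled pattern $P$ with $k$ vertices has $c'k\le\mathrm{gap}(P)\le k$.*

*Proof* The upper bounds follow from (1) and Theorem 2. For the lower bounds, apply Theorem 1 with $\varepsilon=1$. Values of $\ell$ below its threshold are absorbed into $c'$, since $\mathrm{gap}(P)\ge1$.

For part 2, every connected graph with $k$ vertices and minimum degree at least 3 has a spanning tree with at least $k/4+2$ leaves (Kleitman and West 1991). For part 3, attach $\lfloor k/2\rfloor$ pendant vertices to distinct vertices of a complete graph on $\lceil k/2\rceil$ vertices. □

## 7 Properties and discussion

### 7.1 A phase transition at support two

Let $\vartheta_k(t)$ be the supremum of ϑ over all $k$-vertex patterns and all databases in which $\mathrm{SGM}\le t$.

**Theorem 4** *We have $\vartheta_k(2)=2$. For each fixed $t>2$, $\vartheta_k(t)=\Theta(k)$. For $t\ge3$, $\vartheta_k(t)=\Theta(tk)$ with absolute constants.*

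*Proof* Suppose the complement of $G$ contains a cycle of odd length $n$. The adjacency matrix $B$ of this cycle has least eigenvalue $-2\cos(\pi/n)$. So $\frac1n\big(I+B/(2\cos(\pi/n))\big)$, padded with zeros, is Schrijver feasible. Its value is $1+1/\cos(\pi/n)>2$. Thus $\mathrm{SGM}\le2$ forces the complement to be bipartite, and then $\vartheta\le\mathrm{MCP}\le2$. Two disjoint images attain the value 2.

The upper bound $\vartheta_k(t)\le tk$ follows from (1). For fixed $t>2$, the lower bound is Theorem 1 applied to a distinctly labeled star.

For $t\ge3$, start from a database with $\mathrm{SGM}\le3$ and $\vartheta=\Omega(k)$ for the star; for bounded $k$ a single image suffices. Take $p=\lfloor t/3\rfloor$ disjoint copies. If $A$ is Lovász feasible for one copy and $J_p$ is the all-ones matrix, then $A\otimes J_p/p$ is feasible for the union and has $p$ times the value.

Now write a Schrijver feasible matrix of the union as a Gram matrix, and let $\tau_i$ be the trace of its $i$th diagonal block. The vectors of that block have a sum of length at most $\sqrt{3\tau_i}$. The total value is therefore at most $\big(\sum_i\sqrt{3\tau_i}\big)^2\le3p\le t$. □

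### 7.2 The variance of sample estimates

Wang et al. (2013, Sect. 6.2) relate support to the accuracy with which a mean can be estimated. In those terms, our construction separates two assumptions about non-overlapping observations.

**Corollary 1** *In the database of Theorem 1, attach to each image an observation with mean $\mu$ and variance $\sigma^2$.*

1. *If non-overlapping observations are uncorrelated, then their plain average has variance at most $\sigma^2/(c\varepsilon^3\ell)$.*
2. *There is a joint distribution in which non-overlapping observations have nonpositive correlation, but every weighted average with fixed weights summing to 1 has variance at least $\sigma^2/(2+\varepsilon)$.*

*Proof* Let $n$ be the number of images, $\Sigma$ the covariance matrix and $J$ the all-ones matrix.

The matrix $M$ of (2) used in Lemma 8 is positive semidefinite. It has the all-ones eigenvector with eigenvalue $\Lambda\ge Q^3/3\ge c\varepsilon^3\ell$, so $M\succeq\Lambda J/n$. In part 1, $M$ and $\Sigma$ have no common nonzero entry off the diagonal. Hence
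$$n\sigma^2=\mathrm{Tr}(M\Sigma)\ge\frac\Lambda n\sum_{u,v}\Sigma_{uv},$$
which is the claim.

For part 2, let $\delta=1-4/g$ and take Gaussian observations with
$$\Sigma_{uv}=\sigma^2\,\frac{\delta+\langle\xi_u,\xi_v\rangle}{1+\delta}.$$
By (4), non-overlapping pairs have nonpositive covariance. Moreover $\Sigma\succeq\frac{\delta\sigma^2}{1+\delta}J$, and $1+1/\delta\le2+\varepsilon$. □

## 8 Conclusions

The nonnegativity constraints that distinguish the Schrijver support from the Lovász support can lower it by a factor proportional to the pattern size, and by no more. A linear gap appears as soon as the Schrijver support is allowed to exceed 2 by a fixed amount. For distinctly labeled trees, the number of leaves takes the place of the pattern size.

Three questions remain open. We have not determined the leading constant. We do not know whether the factor $\varepsilon^3$ in Theorem 1 can be removed. Finally, for a long distinctly labeled cycle, which has no spanning tree with many leaves, our bounds place the gap only between 1 and $k$.
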